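# Strategyproof Team Formation with Near-Optimal Worst-Case Envy

Claude

*Autonomous unpublished manuscript*

## Abstract

Wright and Vorobeychik gave a team formation mechanism that is strategyproof in the large, and that bounds envy by one teammate under a market-clearing hypothesis. We give guarantees that need neither a large market nor such a hypothesis. Agents with non-negative additive values are to be split into $T$ teams, as equal in size as possible, the largest of size $k$. Our mechanism is strategyproof in expectation in every finite market and runs in expected polynomial time. Each of its outcomes has envy bounded by $\sqrt{(k\ln T)/2}+O(\sqrt{k\ln k})$ teammates.

For teams of equal size, we show that the best worst-case bound, even without incentive constraints, is $\Theta(\min\{k,\sqrt{k\ln T}\})$. It equals the trivial bound $k-1$ once $T$ is large enough in terms of $k$. The mechanism's envy bound is optimal up to a constant factor when $T\ge k^{\Omega(1)}$, and up to a factor $1+o(1)$ when $\ln k\ll\ln T\ll k$. For fixed $k$ and unit-sum values, it also attains the best welfare ratio of any strategyproof mechanism, $\Theta(1/\sqrt T)$.

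## 1 Introduction

Dividing a class into project groups is an allocation problem in which the goods are the participants themselves. An organizer who wants to respect their preferences has to ask for them, and the answers may be strategic. Afterwards, the participants will compare their teams with everyone else's.

Wright and Vorobeychik (2015) cast this task as mechanism design, with three goals: incentive compatibility, social welfare, and fairness. Their main theorem concerns A-CEEI-TF, an adaptation of the competitive equilibrium mechanism of Budish (2011). It states that A-CEEI-TF is strategyproof in the large. It also states that envy is bounded by a single teammate *if* the market clears exactly and every stage of the price search induces the same allocation. The hypothesis cannot always hold: they give six agents for whom no partition is that fair. This leaves open how much envy is unavoidable, and whether a truthful mechanism can keep to that amount.

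Later work has mostly treated incentives and envy separately. Flammini, Monaco, and Zhang (2017) approximate welfare with strategyproof mechanisms in additively separable hedonic games. The rotating proposer mechanism of Lou, Hajaj, and Vorobeychik (2022) is Pareto optimal but not strategyproof.

The closest results on envy assume that preferences are public. For symmetric $0/1$ values, Li et al. (2023) used discrepancy theory to bound envy by $O(\sqrt{k\ln T})$, and showed that a bound of one is impossible. Shah and Viswanathan (2026) obtain $O(\sqrt{(\Delta/T)\ln(T\Delta)}+\ln(T\Delta))$ in that model when each agent has at most $\Delta$ friends. Deligkas et al. (2025) allow weighted friendships and study complexity and special graph classes. Tight bounds are known for the related problems of dividing goods among a constant number of groups (Manurangsi and Suksompong 2021) and under externalities (Connor et al. 2026). We know of no published lower bound for team formation that grows with $k$, and of no strategyproof mechanism with a nontrivial envy bound on every outcome.

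We work with arbitrary non-negative additive values and prove the following.

1. A new mechanism, *Relabel-and-Draft* (RAD), is strategyproof in expectation in every finite market. Every outcome has envy bounded by $\sqrt{(k\ln T)/2}+O(\sqrt{k\ln k})$ teammates.
2. For $T$ teams of size $k$, the least bound attainable on all instances is $\Theta(\min\{k,\sqrt{k\ln T}\})$. When $\ln k\ll\ln T\ll k$, it is $(1+o(1))\sqrt{(k\ln T)/2}$. In that range, strategyproofness does not even change the leading constant.
3. For every $k$ and all sufficiently large $T$, there is an instance in which no partition beats the trivial bound $k-1$. The six-agent example of Wright and Vorobeychik shows this for $k=3$, $T=2$.
4. For unit-sum values, RAD obtains an $\Omega(\max\{1/T,\,k^{-3/2}T^{-1/2}\})$ fraction of the optimal welfare. With equal team sizes, no strategyproof mechanism guarantees more than $O(T^{-1/2})$.

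The results have three limits. When $T=k^{o(1)}$, a factor $O(\sqrt{\ln k/\ln T})$ remains between RAD and the lower bound. RAD's guarantee is a worst-case one, informative only for large $k$, and it does not give envy of one on the special instances covered by the earlier theorem. Finally, our lower bounds use asymmetric values, so they do not settle the symmetric model of Li et al.

## 2 Mechanism Design Problem

There is a set $N$ of $n$ agents. Agent $i$ has a value $u_i(j)\ge0$ for each agent $j$, with $u_i(i)=0$, and $u_i(S)=\sum_{j\in S}u_i(j)$. We must form $T\ge2$ teams, where $n\ge 2T$. A *partition* $Q$ always means one into $T$ teams of size $\lfloor n/T\rfloor$ or $k=\lceil n/T\rceil$. If lower and upper limits on team size can be met by $T$ teams at all, such a partition meets them. We write $Q(i)$ for the team of $i$.

**Incentive Compatibility.** A randomized mechanism is *strategyproof* if truthful reporting maximizes each agent's expected utility, whatever the others report. This is the notion that Wright and Vorobeychik use for randomized mechanisms. Our mechanism asks only for a strict ranking of the other agents, and any ranking consistent with $u_i$ counts as truthful. We place $i$ last in its own ranking. Our impossibility results also cover mechanisms that ask for values.

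**Social Welfare.** Let $SW(Q)=\frac1n\sum_i u_i(Q(i))$, and let $OPT$ be its maximum over partitions. In statements about welfare, and only there, values are *unit-sum*: $u_i(N)=1$ for all $i$.

**Fairness.** A partition has *envy bounded by $c$ teammates* if, for all agents $i,j$, there is a set $C$ of at most $c$ agents with
$$u_i(Q(i))\ \ge\ u_i\big(Q(j)\setminus(\{j\}\cup C)\big).$$
The case $c=1$ is the notion of Wright and Vorobeychik, and $c=k-1$ holds for every partition. Let $c^*(k,T)$ be the least $c$ such that every instance with $n=kT$ has a partition with envy bounded by $c$ teammates.

Two propositions mark out what a mechanism can hope for.

**Proposition 1.** *Let $k,T\ge2$.*

*(a) $c^*(k,T)=\Theta(\min\{k,\sqrt{k\ln T}\})$, with absolute constants.*

*(b) If $T\to\infty$ and $\ln T=o(k)$, then $c^*(k,T)\ge(1-o(1))\sqrt{(k\ln T)/2}$.*

*(c) For every $k$ there is a $T_0(k)$ such that $c^*(k,T)=k-1$ for all $T\ge T_0(k)$.*

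*All the lower bounds hold with values in $\{0,1\}$.*

Parts (a) and (b) are proved in the appendix. For (c), we build an instance in which every partition leaves some agent liking none of its teammates and every member of another team.

The construction is related to the digraphs of Anbalagan et al. (2015), which have no short cycles although every small set has a common in-neighbor. We need the stronger property that, in every partition, almost every vertex dominates a team. We obtain it from the following form of the Park–Pham theorem.

**Fact 1** (Park and Vondrák 2023, Theorem 1). *Let $\mathcal H$ be a family of subsets of a finite set $X$, and let $q\in(0,1)^X$. Suppose that $\sum_{Z\in\mathcal C}\prod_{e\in Z}q_e>1/2$ for every family $\mathcal C$ such that each member of $\mathcal H$ contains a member of $\mathcal C$. Form a random set by including each $e$ independently with probability at least $(4\log_2(2|X|)+7)q_e$. This set contains a member of $\mathcal H$ with probability greater than $1/2$.*

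**Proof of Proposition 1(c).** Put $p_j=M^{-(2k)^{-j}}$ for $0\le j\le k$, so that $p_0=1/M$ and $p_{j-1}^{1/k}=p_j^2$. Choose the integer $M$ large enough that $\sum_{j=1}^kp_j\le1/4$ and
$$p_j\ \ge\ (k+1)\,(4\log_2(2kM)+7)\cdot4kp_j^2\qquad(1\le j\le k).\tag{1}$$

*The instance.* A *type* is a tuple $(\Lambda_0,\dots,\Lambda_k)$ of subsets of $[M]=\{1,\dots,M\}$ with $|\Lambda_0|=1$. Let $\mu$ be the distribution on types in which $\Lambda_0$ is uniform and, for $j\ge1$, each element lies in $\Lambda_j$ with probability $p_j$, all independently.

Call a type *clean* if $\Lambda_0$ is disjoint from $\Lambda_1,\dots,\Lambda_k$. Clean types have total probability at least $3/4$. For all large $n=kT$, we can therefore give the agents clean types so that each type $\tau$ is used at most $2n\mu(\tau)$ times.

On the set $X=[k]\times[M]$, define
$$A(w)=\{(j,x):x\in\Lambda_{j-1}(w)\},\qquad F(v)=\{(j,x):x\in\Lambda_j(v)\}.$$
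Agent $v$ *likes* $w$, with value $1$, if $A(w)\subseteq F(v)$. All other values are $0$.

There is no cycle of likes of length $r$ with $1\le r\le k$. Indeed, a cycle $v_0,v_1,\dots,v_r=v_0$ would give
$$\Lambda_0(v_r)\subseteq\Lambda_1(v_{r-1})\subseteq\dots\subseteq\Lambda_r(v_0),$$
contradicting cleanness. Now fix any partition. Every team has a member who likes nobody in it, so at least $T$ agents have utility $0$.

*Almost every agent likes an entire team.* For a team $S$, put $A(S)=\bigcup_{w\in S}A(w)$. For $Z\subseteq X$, put $\omega(Z)=\prod_{(j,x)\in Z}p_{j-1}$. At most $2n\omega(Z)$ agents $w$ have $Z\subseteq A(w)$, so at most a fraction $2k\omega(Z)$ of the teams contain such an agent.

If $Z\subseteq A(S)$, then $Z$ splits into $k$ possibly empty pieces, each inside $A(w)$ for some $w\in S$. One of these pieces, $Z'$, has $\omega(Z')\le\omega(Z)^{1/k}$. Sum over the at most $2^{|Z|}$ choices of $Z'$. For nonempty $Z$, the fraction of teams with $Z\subseteq A(S)$ is then at most
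$$2^{|Z|}\cdot2k\cdot\omega(Z)^{1/k}\ \le\ \prod_{(j,x)\in Z}q_{(j,x)},\qquad\text{where } q_{(j,x)}=4kp_j^2 .$$
The product also bounds this fraction for $Z=\emptyset$.

Let $\mathcal H=\{A(S):S\text{ a team}\}$. For any family $\mathcal C$ as in Fact 1, these fractions sum to at least $1$ over $Z\in\mathcal C$, so the hypothesis of Fact 1 holds. By (1), the set $F$ of a $\mu$-random type stochastically dominates a union of $k+1$ independent sets of the kind in Fact 1. It thus contains no $A(S)$ with probability at most $2^{-k-1}$.

Hence at most $2^{-k}n<T$ agents fail to like an entire team. Some agent with utility $0$ therefore likes all $k$ members of another team, and its envy is not bounded by $k-2$ teammates. ∎

**Proposition 2.** *Let $n=kT$, and let values be unit-sum.*

*(a) Every strategyproof mechanism has an instance on which its expected welfare is at most $4\,OPT/\lfloor\sqrt T\rfloor$.*

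*(b) There is an instance in which, for every $c$, each partition with envy bounded by $c$ teammates has welfare $O(1/T+(c+1)/k)\cdot OPT$.*

The proof is in the appendix.

## 3 Team Formation Mechanisms

An agent's expected utility depends only on the probability that it shares a team with each other agent. A mechanism may therefore use the reports to avoid unfair outcomes, as long as these probabilities do not change. Bu and Tao (2024) apply this principle to the allocation of goods, where the quantities to preserve are the probabilities of single items. In team formation we must preserve the probabilities of *pairs*. We first give a lottery that does so, and then combine it with a short draft.

### 3.1 Splitting with Fixed Pair Probabilities

A *prefix* of agent $i$ is an initial segment of its reported ranking. For $\emptyset\ne S\subseteq V\subseteq N$, define
$$\operatorname{dev}_i(S,V)=\max_{P\text{ a prefix of }i}\left|\frac{|P\cap S|}{|S|}-\frac{|P\cap V|}{|V|}\right|.$$

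**Proposition 3.** *There is a procedure Split with the following properties. It takes the reports, a set $V$ of $m$ agents, sizes $s_1,\dots,s_t\ge0$ summing to $m$, and a nonempty set $I\subseteq N$. In expected polynomial time, it divides $V$ at random into parts $S_1,\dots,S_t$ of these sizes, so that:*

*(i) for all distinct $x,y\in V$ and all $a$,*
$$\Pr[x,y\in S_a]=\frac{s_a(s_a-1)}{m(m-1)};$$

*(ii) in every outcome, for every nonempty part $S$, each $W\in\{N,I\}$, and every $i\in W$,*
$$\operatorname{dev}_i(S,V)\le\sqrt{\frac{\ln(8|W|m^5)}{2|S|}}.$$

**Proof.** The case $m\le1$ is trivial. Otherwise ignore the empty parts, so that $t\le m$.

We first compute a *template*: a lottery over at most $m^3$ divisions that satisfies (i). The method is the support reduction of Koller and Megiddo (1994). Number $V$ as $1,\dots,m$ and start from any one division. For $r=2,\dots,m$, exchange agent $r$ with a uniformly random agent of $\{1,\dots,r\}$. These exchanges compose to a uniform permutation, so the final lottery satisfies (i).

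Each step acts linearly on the vector $z=(\Pr[x,y\in S_a])_{x<y,\,a}$. After each step, we may therefore replace the current lottery by any other with the same $z$. Choose a basic feasible solution of the corresponding linear system on the current support. It uses at most $t\binom m2+1\le m^3$ divisions. The system has $0/1$ coefficients and its right-hand sides are multiples of $1/m!$, so this takes polynomial time.

Next, relabel the template by a uniformly random permutation of $V$. Accept if *all* its divisions satisfy (ii), and otherwise try a new permutation. Finally, draw a division from the accepted lottery. Every relabeling of the template satisfies (i), so (i) holds however the reports affect acceptance.

It remains to bound the number of trials. The template has at most $m^4$ parts in all, and each becomes a uniformly random subset of its size. The prefixes of one agent have at most $m$ distinct nonempty intersections with $V$. By the inequality of Hoeffding (1963) for sampling without replacement, a given part and prefix deviate by more than $\xi$ with probability at most $2e^{-2|S|\xi^2}$. For each $W$, the probability of a violation is thus at most
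$$m^4\cdot|W|\cdot m\cdot\frac{2}{8|W|m^5}=\frac14 .$$
Each trial is accepted with probability at least $1/2$. ∎

An implementation may round the logarithms up to rational numbers; this affects only the hidden constants below.

### 3.2 Relabel-and-Draft

Each team will consist of a drafted *pair* and a *core*. Fix core sizes $r_1,\dots,r_T\in\{\lfloor n/T\rfloor-2,\,k-2\}$ summing to $n-2T$. Divide the indices $1,\dots,T$ into $g=\max\{1,\lfloor T/k\rfloor\}$ groups $J_1,\dots,J_g$. Each group has fewer than $2k$ indices, and at least $k$ if $g>1$.

**Algorithm 1: Relabel-and-Draft (RAD).**

1. Choose uniformly at random a set $D$ of $T$ *candidates*, and then an ordered list of $T$ *captains* from $N\setminus D$. Let $R$ be the remaining agents.
2. In order, each captain forms a pair with its highest-ranked unpicked candidate.
3. Use Split, with $I=N$, to divide $R$ into *blocks* $B_1,\dots,B_g$ with $|B_b|=\sum_{t\in J_b}r_t$.
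4. Deal the pairs to the blocks uniformly at random, $|J_b|$ pairs to block $b$. Let $I_b$ consist of $B_b$ and the members of its pairs.
5. For each $b$, use Split, with $I=I_b$, to divide $B_b$ into cores of sizes $(r_t)_{t\in J_b}$.
6. Within each block, join the pairs to the cores by a uniformly random bijection.

The two levels of splitting are what give the sharp constant. A core must not look too good to any of the $n$ agents. But it needs to look good enough only to the $|I_b|\le2k^2$ agents who might end up with it. Using the same estimate for both purposes would double the leading term.

**Theorem 1.** *For all $T\ge2$, $n\ge2T$, and non-negative additive values, RAD runs in expected polynomial time and has the following properties.*

*(a) It is strategyproof.*

*(b) Under truthful reports, every partition it can return has envy bounded by*
$$\sqrt{\tfrac12k\ln T}+O\big(\sqrt{k\ln k}\big)$$
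*teammates, where the hidden constant is absolute.*

*(c) Under truthful reports and unit-sum values,*
$$\mathbb E[SW]\ \ge\ \max\left\{\frac1{4T},\ \frac1{12\,k^{3/2}\sqrt T}\right\}\cdot OPT .$$

**Proof.** The running time follows from Proposition 3. We prove (a) and (b) here, and (c) in the appendix.

*(a)* Condition on step 1, which ignores the reports. Apply Proposition 3(i) at both levels. Two distinct agents of $R$ are teammates with probability
$$\frac{\sum_t r_t(r_t-1)}{|R|(|R|-1)}.\tag{2}$$

Now let $x\in R$ and $y\notin R$, and condition also on step 3, with $x\in B_b$. The pair of $y$ is dealt to block $b$ with probability $|J_b|/T$. Whatever happens in step 5, it then joins the core of $x$ with probability $1/|J_b|$. So $x$ and $y$ are teammates with probability $1/T$.

It follows that the expected utility of an agent in $R$ does not depend on the reports. An agent $i\notin R$ has expected utility
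$$u_i(\text{its partner})+u_i(R)/T .$$
A candidate's report does not affect its partner. A captain's report does not affect which candidates are left at its turn, and a truthful report selects a best one. Thus no agent gains by misreporting.

*(b)* If $k\le3$ or $\ln T>2k$, the claim follows from the trivial bound $k-1$. So assume $k\ge4$ and $\ln T\le2k$. Then all cores are nonempty, and $\ln n=O(k)$ because $n\le kT$.

If $g=1$, then $B_1=R$. Otherwise $|B_b|\ge k(k-3)\ge k^2/4$, and we apply Proposition 3(ii). In either case,
$$\operatorname{dev}_i(B_b,R)\le\frac{\sqrt{2\ln(8n^6)}}{k}=O(k^{-1/2})\qquad\text{for all }i,b.\tag{3}$$

Fix an agent $i$. Let $S\subseteq B_b$ be the core of its team, and let $S'\subseteq B_{b'}$ be the core of another team. We have $i\in I_b$, and each of $B_b$, $B_{b'}$, $I_b$ has at most $2k^2$ agents. Proposition 3(ii), with $W=I_b$ for $S$ and $W=N$ for $S'$, gives
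$$|S|\operatorname{dev}_i(S,B_b)\le\sqrt{\tfrac12k\ln(512k^{12})},\qquad |S'|\operatorname{dev}_i(S',B_{b'})\le\sqrt{\tfrac12k\ln(256k^{11}T)}.\tag{4}$$

Let $P$ be a prefix of $i$, and put $f=|P\cap R|/|R|$. By (3) and (4),
$$|P\cap S|\ge f|S|-O(\sqrt{k\ln k}),\qquad |P\cap S'|\le f|S'|+\sqrt{\tfrac12k\ln T}+O(\sqrt{k\ln k}).$$
Since $|S'|\le|S|+1$, there is a non-negative integer $d\le\sqrt{(k\ln T)/2}+O(\sqrt{k\ln k})$ such that $|P\cap S'|\le|P\cap S|+d$ for every prefix $P$.

Take $P$ to end at the $(d+r)$-th best member of $S'$, where $r\ge1$. Then $P$ contains at least $r$ members of $S$, so $i$ values that member of $S'$ no more than the $r$-th best member of $S$. Hence $S'$ without its $d$ best members is worth at most $u_i(S)$. Removing these $d$ agents and the drafted pair from the other team eliminates $i$'s envy. ∎

The proof of (b) uses only $i$'s own report. A truthful agent is therefore protected even if others lie.

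**Corollary 1.** *Let $n=kT$. Take RAD's envy guarantee to be the smaller of $k-1$ and the bound in Theorem 1(b).*

*(a) This guarantee is $O(\sqrt{1+\ln k/\ln T})\cdot c^*(k,T)$. In particular, it is optimal up to a constant factor when $T\ge k^\gamma$ for a fixed $\gamma>0$.*

*(b) If $\ln k=o(\ln T)$ and $\ln T=o(k)$, then both this guarantee and $c^*(k,T)$ equal $(1+o(1))\sqrt{(k\ln T)/2}$.*

*(c) For unit-sum values, RAD's worst-case welfare ratio is within a factor $O(k^{3/2})$ of that of any strategyproof mechanism. If $k\ge T^2\ln k$, it is within a constant factor of that of any mechanism with the same envy guarantee.*

**Proof.** Parts (a) and (b) combine Theorem 1(b) with Proposition 1. Part (c) combines Theorem 1(c) with Proposition 2. In its last case, RAD's envy bound $c$ satisfies $(c+1)/k=O(\sqrt{(\ln k)/k})=O(1/T)$. ∎

## 4 Conclusion

With non-negative additive values and $T$ teams of size $k$, the unavoidable envy is $\Theta(\min\{k,\sqrt{k\ln T}\})$ teammates. For fixed $k$, a large market does not help: eventually no nontrivial guarantee is possible. When the number of teams is at least a fixed power of their size, a strategyproof mechanism attains the optimal order on every outcome. When $\ln k\ll\ln T\ll k$, it attains the optimal leading constant.

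The main open case is that of a few very large teams. For $T=2$, partitions with envy $O(\sqrt k)$ exist, but our mechanism guarantees only $O(\sqrt{k\ln k})$. It would also be useful to improve the dependence of the welfare ratio on $k$, and to give strict incentives to agents other than the captains.

## References

Anbalagan, Y.; Huang, H.; Lovett, S.; Norin, S.; Vetta, A.; and Wu, H. 2015. Large supports are required for well-supported Nash equilibria. In *APPROX/RANDOM*, 78–84.

Bu, X., and Tao, B. 2024. Truthful and almost envy-free mechanism of allocating indivisible goods: The power of randomness. arXiv:2407.13634.

Budish, E. 2011. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119(6).

Connor, F.; Dupré la Tour, M.; Narayan, V. V.; and Schierreich, Š. 2026. Tight asymptotic bounds for fair division with externalities. arXiv:2601.13287.

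Deligkas, A.; Eiben, E.; Ioannidis, S. D.; Knop, D.; and Schierreich, Š. 2025. Balanced and fair partitioning of friends. In *AAAI*. arXiv:2503.10830.

Doerr, B., and Srivastav, A. 2003. Multicolour discrepancies. *Combinatorics, Probability and Computing* 12(4).

Filos-Ratsikas, A.; Frederiksen, S. K. S.; and Zhang, J. 2014. Social welfare in one-sided matchings: Random priority and beyond. In *SAGT*.

Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20(4).

Flammini, M.; Monaco, G.; and Zhang, Q. 2017. Strategyproof mechanisms for additively separable hedonic games and fractional hedonic games. arXiv:1706.09007.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Koller, D., and Megiddo, N. 1994. Constructing small sample spaces satisfying given constraints. *SIAM Journal on Discrete Mathematics* 7(2).

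Li, L.; Micha, E.; Nikolov, A.; and Shah, N. 2023. Partitioning friends fairly. In *AAAI*, 5747–5754.

Lou, J.; Hajaj, C.; and Vorobeychik, Y. 2022. A rotating proposer mechanism for team formation. arXiv:2204.04251.

Lovász, L.; Spencer, J.; and Vesztergombi, K. 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7(2).

MacWilliams, F. J., and Sloane, N. J. A. 1977. *The Theory of Error-Correcting Codes*. North-Holland.

Manurangsi, P., and Suksompong, W. 2021. Almost envy-freeness for groups: Improved bounds via discrepancy theory. In *IJCAI*, 335–341.

Park, B., and Vondrák, J. 2023. A simple proof of the non-uniform Kahn–Kalai conjecture. arXiv:2306.12576.

Shah, N., and Viswanathan, V. 2026. Improved fair graph partitions. arXiv:2605.03238.

Spencer, J. 1985. Six standard deviations suffice. *Transactions of the American Mathematical Society* 289(2).

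Wright, M., and Vorobeychik, Y. 2015. Mechanism design for team formation. In *AAAI*. arXiv:1501.00715.

## Appendix

### Proof of Proposition 1(a) and (b): Lower Bounds

Let $n=kT$ and take a random tournament. That is, for each pair of agents, an independent fair coin decides which of the two has value $1$ for the other; the reverse value is $0$. For a fixed partition $Q$ and an agent $i$, let
$$G_i=\max_{S\in Q}u_i(S)-\frac{u_i(N)}{T}\ \ge\ 0 .$$
The $T$ numbers $u_i(S)$ are independent. One has distribution $\mathrm{Bin}(k-1,\frac12)$, and the others have distribution $\mathrm{Bin}(k,\frac12)$. So $G_i$ has the same law for every $Q$ and $i$. Let $G$ have this law.

**Claim.** *If $0<\delta<1$ and $\Pr[G<a]<(2T)^{-2/\delta}$, then $c^*(k,T)+1\ge(1-\delta)a$.*

*Proof.* We use a special case of the inequality of Finner (1992). If events $E_i$ are determined by independent variables, and each variable affects at most two events, then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{1/2}$.

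Each coin affects only two of the $G_i$. Take a union bound over the at most $T^n$ partitions and $2^n$ sets of agents. The probability that some partition has at least $\delta n$ agents with $G_i<a$ is at most
$$(2T)^n\Pr[G<a]^{\delta n/2}<1.$$
Since all $G_i\ge0$, some tournament has $\sum_iG_i\ge(1-\delta)an$ for every partition.

Suppose that a partition of this tournament has envy bounded by $c$ teammates. Then $u_i(Q(i))\ge\max_Su_i(S)-c-1$ for every $i$. In any tournament,
$$\sum_iu_i(Q(i))=\frac{n(k-1)}2\le\frac{n(n-1)}{2T}=\sum_i\frac{u_i(N)}T .$$
Summing over $i$ gives $n(c+1)\ge\sum_iG_i$. ∎

**A tail estimate.** Let $H$ be the binary entropy in nats. We use two standard bounds (for the first, see MacWilliams and Sloane 1977, Chapter 10):
$$\binom kj\ge\frac{e^{kH(j/k)}}{\sqrt{2k}},\qquad \ln2-H(\tfrac12+x)=\sum_{r\ge1}\frac{(2x)^{2r}}{2r(2r-1)}\le2x^2+4x^4\quad(|x|\le\tfrac12).$$

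Let $2\le L\le k/2$ and $z=\sqrt{kL/2}$, so that $\sqrt k\le z\le k/2$. The interval $[k/2+z-\sqrt k,\ k/2+z]$ contains at least $\sqrt k/2$ integers. Under $\mathrm{Bin}(k,\frac12)$, each has probability at least $e^{-L-L^2/k}/\sqrt{2k}$. Hence
$$\Pr\big[\mathrm{Bin}(k,\tfrac12)\ge k/2+z-\sqrt k\,\big]\ge\tfrac13e^{-L-L^2/k}.$$
By Hoeffding's inequality, $u_i(N)/T>k/2+\sqrt k$ with probability at most $e^{-2T}$. There are $T-1\ge T/2$ teams other than $i$'s own, so
$$\Pr[G<z-2\sqrt k\,]\le\exp\!\big(-\tfrac16Te^{-L-L^2/k}\big)+e^{-2T}.\tag{5}$$

**Part (b).** Fix $0<\varepsilon\le1/2$. Suppose that $\ln T\le\varepsilon k$ and that $T$ is large in terms of $\varepsilon$. Take $L=(1-\varepsilon)\ln T$. Then $L+L^2/k\le(1-\varepsilon^2)\ln T$, so the right side of (5) is at most
$$e^{-T^{\varepsilon^2}/6}+e^{-2T}<(2T)^{-2/\varepsilon}.$$
The Claim with $\delta=\varepsilon$ gives
$$c^*(k,T)+1\ge(1-\varepsilon)\Big(\sqrt{\tfrac12(1-\varepsilon)k\ln T}-2\sqrt k\Big).$$
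As $\varepsilon$ was arbitrary, this proves (b).

**Part (a).** We always have $c^*\ge1$. To see this, let one agent have value $1$ to all others, and let all remaining values be $0$. An agent outside that agent's team then envies its teammates. It therefore suffices to bound $c^*+1$ from below, and we may assume that $k$ exceeds an absolute constant, which we take to be at least $64$.

Let $T_1\ge e^{64}$ be a sufficiently large absolute constant. If $T\ge T_1$, take $L=\frac12\min\{k,\ln T\}\ge32$. Then $L+L^2/k\le\frac34\ln T$, so the right side of (5) is below $(2T)^{-4}$. Also $z-2\sqrt k\ge z/2$. The Claim with $\delta=1/2$ gives
$$c^*+1\ge z/4=\tfrac18\min\{k,\sqrt{k\ln T}\}.$$

If $T<T_1$, note that $G_i\ge|u_i(S)-u_i(S')|/T$ for any two teams $S,S'$. Every atom of $\mathrm{Bin}(k,\frac12)$ has mass at most $1/\sqrt k$, so
$$\Pr[G<\gamma\sqrt k\,]\le2\gamma T+1/\sqrt k .$$
For a small absolute constant $\gamma$ and large $k$, this is below $(2T)^{-4}$. The Claim gives $c^*+1\ge\gamma\sqrt k/2$, which suffices because $T$ is bounded. ∎

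### Proof of Proposition 1(a): Upper Bound

We extend the bound of Li et al. (2023) to arbitrary additive values. The proof combines the recursive splitting of Doerr and Srivastav (2003) with the separation of large and small values used by Manurangsi and Suksompong (2021).

**Fact 2** (Spencer 1985; Lovász, Spencer, and Vesztergombi 1986). *There is an absolute constant $K$ with the following property. For every $A\in[0,1]^{m\times s}$ with $s\le m$, and every $p\in[0,1]$, some $x\in\{0,1\}^s$ satisfies $\|A(x-p\mathbf 1)\|_\infty\le K\sqrt{s\ln(em/s)}$.*

We first show that there is a positive integer $d=O(\sqrt{k\ln T})$, depending only on $k$ and $T$, with the following property. For any $2n$ weight functions $w:N\to[0,1]$, some partition satisfies
$$|w(S)-w(N)/T|\le d\qquad\text{for all }w\text{ and all teams }S.\tag{6}$$

Add the constant function $1$ to the list. Given a set of $tk$ agents with $t\ge2$, apply Fact 2 with $p=\lfloor t/2\rfloor/t$. The error is at most $\beta=K\sqrt{tk\ln(5T)}$. Because the constant function is on the list, moving at most $\beta$ agents makes the two sides have sizes exactly $\lfloor t/2\rfloor k$ and $\lceil t/2\rceil k$. The error is then at most $2\beta$.

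Each side has at least $tk/3$ agents. The average of any $w$ on a side therefore differs from its average on the whole set by at most $6K\sqrt{\ln(5T)/(tk)}$. Start from $N$ and recurse. Along each branch, $t$ is multiplied by at most $2/3$ per step, so these differences sum to $O(\sqrt{(\ln T)/k})$. Multiplying by $k$ gives (6).

If $k\le3d$, the trivial bound on envy suffices. Otherwise, let $F_i$ be a set of $3dT$ agents that $i$ values most, and let $\theta_i$ be the least value in it. Apply (6) to two functions per agent. The first is the indicator of $F_i$. The second equals $u_i/\theta_i$ outside $F_i$ and $0$ on $F_i$; if $\theta_i=0$, it is identically $0$.

Every team then contains between $2d$ and $4d$ members of $F_i$. Put $\lambda_i=u_i(N\setminus F_i)/T$. For every team $S$,
$$u_i(S\setminus F_i)\ \le\ \lambda_i+d\theta_i\ =\ 2d\theta_i+(\lambda_i-d\theta_i)\ \le\ u_i(Q(i)).$$
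So envy is bounded by $4d$ teammates. Together with $c^*\le k-1$, this completes the proof of (a). ∎

### Proof of Proposition 2

**(a)** The bound parallels the one of Filos-Ratsikas, Frederiksen, and Zhang (2014) for one-sided matching.

Let $m=\lfloor\sqrt T\rfloor$ and $\eta=1/(2n)$. Form $m$ disjoint groups, each with one *star* and $km-1$ *fans*. Agents who are not fans value all others equally. A *devoted* fan puts all its value on its star. A *casual* fan puts $\eta$ on its star, and spreads the remaining $1-\eta$ equally over all other agents, the star included.

In each group, choose a uniformly random list of $k-1$ distinct fans to be devoted. The other fans are casual. Teaming each star with its devoted fans shows that $n\cdot OPT\ge m(k-1)$.

Every team has size $k$. So the expected utility of either kind of fan is a strictly increasing function of the probability $p$ that it is teamed with its star. By strategyproofness, the two reports give the same $p$ when the other reports are fixed.

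Fix one position in one list, and condition on all other entries of all lists. The fan in this position is uniform among $k(m-1)+1$ fans. If it reports that it is casual, the resulting profile is the same whichever fan it is. At that profile, at most $k-1$ fans can join the star. Hence
$$\mathbb E[p]\le\min\Big\{1,\frac{k-1}{k(m-1)+1}\Big\}\le\frac2m .$$

The devoted fans thus have total expected utility at most $2(k-1)$. The other agents have total at most $n\big(\frac{k-1}{n-1}+\eta\big)\le2(k-1)$. For some choice of the lists, therefore,
$$n\,\mathbb E[SW]\le4(k-1)\le\frac4m\,n\cdot OPT .$$

**(b)** Form $T$ groups, each with $h=\lfloor k/2\rfloor$ stars and $k-h$ fans. A fan spreads its value equally over the stars of its group. A star spreads its value equally over all agents *except* the stars of its group. Using the groups as teams gives $OPT\ge1/2$.

Take a partition with envy bounded by $c$ teammates. Suppose that a team contains $x>h/T$ stars of one group. Some other team contains at most $h/T$ of them. The envy condition for one of the $x$ stars gives $k-x\ge k-h/T-1-c$, so $x\le h/T+c+1$.

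Every fan thus has utility at most $1/T+(c+1)/h$. Every star has utility at most $k/(n-h)\le2/T$. Since $h\ge k/3$, the claim follows. ∎

### Proof of Theorem 1(c)

We prove two lower bounds on welfare and combine them, following the analysis of random priority by Filos-Ratsikas, Frederiksen, and Zhang (2014).

**First bound.** Let $\kappa=n/T\ge2$. Given the role of agent $i$, the other agents fill the remaining roles uniformly at random, and their average value to $i$ is $1/(n-1)$. We use the pair probabilities from the proof of Theorem 1(a).

- A captain or candidate gets $(\kappa-2)/(n-1)$ in expectation from its core.
- The captain in position $t$ gets at least its $t$-th best candidate. The position is uniform and independent of $D$, so a captain gets at least $1/(n-1)$ in expectation from its partner.
- An agent of $R$ gets $2/(n-1)$ in expectation from the pair in its team. By (2), it gets $(\sum_tr_t^2/|R|-1)/(n-1)$ from its core. By the Cauchy–Schwarz inequality, this is at least $(\kappa-3)/(n-1)$.

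So a candidate expects at least $(\kappa-2)/(n-1)$, and any other agent at least $(\kappa-1)/(n-1)$. A fraction $1/\kappa$ of the agents are candidates. Hence
$$\mathbb E[SW]\ge\frac{\kappa-1-1/\kappa}{n-1}\ge\frac{\kappa}{4n}=\frac1{4T}.\tag{7}$$

**Second bound.** Fix an optimal partition $Q^*$. If $i\notin D$ and $Q^*(i)$ contains exactly one candidate, call that candidate the *target* of $i$, and let $y_i$ be its value to $i$. Otherwise let $y_i=0$. Put $Y=\sum_iy_i$, so that $Y\le n\le kT$.

A given member of a team of size $s\le k$ is its only candidate with probability
$$\frac Tn\prod_{r=1}^{s-1}\Big(1-\frac{T-1}{n-r}\Big)\ \ge\ \frac1{4k}.$$
To check this, note that $T/n\ge1/k$. If $k=2$, the single factor in the product is at least $1/2$. If $k\ge3$, then $n-r>(k-1)(T-1)$, so the product is at least $(1-\frac1{k-1})^{k-1}\ge1/4$. It follows that $\mathbb E[Y]\ge n\cdot OPT/(4k)$.

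Condition on $D$, and reveal the captains one at a time. Each round uses up one captain and one candidate, and that candidate is the target of at most $k-1$ agents. Before round $t$, consider the agents who have not yet been captains and whose targets are still free. Since every $y_i\le1$, their values $y_i$ sum to at least $Y-k(t-1)$.

The next captain is uniform among at most $n$ agents, and it picks a partner at least as good as its target whenever that target is free. The captains' total expected value for their partners is therefore at least
$$\frac1n\sum_{t=1}^T\max\{0,\,Y-k(t-1)\}\ \ge\ \frac1n\int_0^T\max\{0,\,Y-kx\}\,dx\ =\ \frac{Y^2}{2kn}.$$
Dividing by $n$ and applying Jensen's inequality gives
$$\mathbb E[SW]\ge\frac{OPT^2}{32k^3}.\tag{8}$$

Since $OPT\le1$, inequality (7) gives the ratio $1/(4T)$. The geometric mean of (7) and (8) gives
$$\mathbb E[SW]\ge\frac{OPT}{\sqrt{128k^3T}}\ge\frac{OPT}{12\,k^{3/2}\sqrt T}.\qquad∎$$
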